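\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cg}{\mathfrak{g}}
\newcommand{\cm}{\mathfrak{m}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Average Regret Limit Theorems in\\ Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when distributionally robust optimization (DRO) with a vanishing radius makes better decisions than empirical risk minimization (ERM), in stochastic programs that may be nonsmooth, nonconvex, discrete or degenerate. The criterion is the expected regret averaged over a linear cost vector. We find its exact asymptotics under ERM for every Lipschitz loss and every compact feasible set, and give a general principle that transfers them to DRO in all three regimes of the radius. The constants are integrals against the Hessian measure of the optimal value function, including its singular part. For convex losses, for 0--1 programs, and for every problem after almost any ridge perturbation, DRO pays an explicit nonnegative surcharge and ERM is locally asymptotically minimax among all decision rules. In the remaining cases DRO can win at the critical radius, and the sign of one explicit integral decides whether it does.
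\end{abstract}

\section{Introduction}

Empirical Risk Minimization (ERM) and distributionally robust optimization (DRO) are two standard ways of turning a sample into a decision (e.g., \cite{SDR}). Blanchet and Shapiro \cite{BS} analyzed DRO with a vanishing radius as ERM plus a deterministic regularizer, and derived its limit laws in three regimes of the radius. Does the regularizer improve the decisions? In regular problems it adds a bias to a centered normal limit, and so it does not help to first order \cite{Lam,LW}. But the limits in \cite{BS} are in general nonlinear functions of the noise. This happens at degenerate constraints and when the optimal solution is not unique, and then the argument fails. We answer the question, in an average sense, with no regularity conditions on the optimization problem.

Let $X_1,\dots,X_n$ be i.i.d.\ copies of a random vector $X$ with distribution $P_*$ on a closed set $\mathcal S\subset\R^d$, and let $P_n$ be their empirical measure. For a loss $l:\mathcal S\times\Theta\to\R$, measurable in $x$, put $f(\theta):=\E_{P_*}[l(X,\theta)]$ and $f_n(\theta):=\E_{P_n}[l(X,\theta)]$. The following standard condition is in force throughout.

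\begin{assumption}\label{ass-lip}
The set $\Theta\subset\R^m$ is nonempty and compact, $\E[l(X,\bar\theta)^2]<\infty$ for some $\bar\theta\in\Theta$, and there is $\psi$ with $\E[\psi(X)^2]<\infty$ such that $|l(x,\theta)-l(x,\theta')|\le\psi(x)|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$ and $P_*$-a.e.\ $x$.
\end{assumption}

As in the sensitivity analysis of \cite{BS}, we consider the family of problems
\begin{equation}\label{prob}
\vartheta(v):=\min_{\theta\in\Theta}\{f(\theta)+v^T\theta\},\qquad v\in\R^m,
\end{equation}
with solution sets $\Theta^*(v)$. The vector $v$ is known to the decision maker. In a two-stage program it is the vector of first stage costs. The ERM decision $\theta_n(v)$ is obtained by replacing $f$ with $f_n$ in \eqref{prob}. The DRO decision $\bar\theta_n(v)$ is obtained by replacing $f$ with
\begin{equation}\label{dro}
\F_n(\theta,\delta_n):=\sup_{P\in\mathfrak M_{\delta_n}(P_n)}\E_P[l(X,\theta)],
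\end{equation}
where $\mathfrak M_{\delta_n}(P_n)$ is an ambiguity set of radius $\delta_n\to0$. Ties are broken in any measurable way. Under Assumption \ref{ass-lip}, $n^{1/2}(f_n-f)$ converges weakly to a centered Gaussian field $\cg$ with the covariance of $l(X,\cdot)$. Typically $\F_n\approx f_n+\delta_n^\gamma\varrho$ for an exponent $\gamma>0$ and a deterministic function $\varrho$ \cite{BS}.

The regret of a decision $\theta$ is $r_v(\theta):=f(\theta)+v^T\theta-\vartheta(v)$. Fix a continuous probability density $\pi$ on $\R^m$ with compact support, which may be an arbitrarily small neighborhood of a given cost vector. The \emph{average regret} of a decision rule $\hat\theta_n$, that is, of a measurable $\Theta$-valued function of $v$ and the sample, is
\begin{equation}
\Reg(\hat\theta_n):=\int\E\big[r_v(\hat\theta_n(v))\big]\,\pi(v)\,dv .
\end{equation}

To see why one should average, take $\Theta=\{0,1\}$, $l(x,\theta)=\theta x$ and $X\sim N(0,1)$. Wasserstein DRO at the critical radius adds $\beta n^{-1/2}\theta$ to $f_n$, with $\beta>0$. The ratio of its expected regret to that of ERM tends to zero for every $v>0$ and to infinity for every $v<0$, so pointwise comparison decides nothing. Moreover, both regrets are exponentially small at each fixed $v$. The real losses occur at near ties, where $|v|$ is of order $n^{-1/2}$. Averaging accounts for them, and gives asymptotically $\pi(0)/(2n)$ for ERM and $\pi(0)(1+\beta^2)/(2n)$ for DRO.

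We show that such exact formulas exist for every Lipschitz stochastic program. There is an explicit functional $\Q$ such that $n\Reg(\theta_n)\to\Q(\cg)$ under Assumption \ref{ass-lip} alone (Theorem \ref{th-erm}), and the same functional gives the average regret of DRO in each of the three regimes (Theorem \ref{th-dro}). The comparison of the two methods depends on whether $l(X,\cdot)$ is affine on one-dimensional sets of optimal solutions. This is so for convex losses over arbitrary compact sets, for arbitrary losses over subsets of $\{0,1\}^m$, and for every problem after adding $c|\theta|^2$, for almost every $c$. In these cases
\begin{equation}\label{main}
\Reg(\bar\theta_n)=\frac{\Q(\cg)}{n}+\Q(\varrho)\,\delta_n^{2\gamma}+o\Big(\frac1n+\delta_n^{2\gamma}\Big),\qquad \Q(\varrho)\ge0
\end{equation}
(Theorem \ref{th-comp}), and no decision rule improves on the constant $\Q(\cg)$ in the local minimax sense (Theorem \ref{th-lam}). The affine condition is sharp: whenever it fails, some vanishing regularizer strictly lowers the constant of ERM. Theorem \ref{th-comp} also gives a necessary and sufficient condition for a given DRO formulation to do so at the critical radius.

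Earlier comparisons of DRO with ERM fix the problem. Lam \cite{Lam} and Lam and Wang \cite{LW} rule out first order gains from vanishing perturbations, assuming a unique solution and second order conditions. Higher order gains are studied in \cite{GKL,AP}. Local minimax optimality of ERM was proved in \cite{DR,DDJ} for problems whose solution depends smoothly on $v$, and limit laws for convex nonsmooth problems are given in \cite{Brunel}. For linear losses, Yang and Yuan \cite{YY} study the local minimax regret at a fixed mean, which is of order $n^{-1/2}$ at a tie. The stabilizing effect of a random linear term is familiar from online learning \cite{KV,SN}, and rarity of near ties is known to give fast rates in contextual linear optimization \cite{HKM}. Our formulas cannot be obtained by integrating limit theorems that hold at fixed $v$. Indeed, $\Q$ is an integral against a measure that is singular for every program with finite $\Theta$, and that can be of Cantor type even for the newsvendor problem.

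Section \ref{sec-exp} defines $\Q$ and proves the second order expansion on which the other results rest. Section \ref{sec-gen} derives the general principles for ERM and DRO. Section \ref{sec-act} applies them to phi-divergence and Wasserstein ambiguity sets.

We write $|\cdot|$ for the Euclidean norm, $B(v,s)$ for the open ball, $\mathcal H^{m-1}$ for Hausdorff measure, and $\E[Y;A]$ for $\E[Y1_A]$. The set of points within distance one of the support of $\pi$ is denoted by $V$. The letter $C$ stands for constants that may depend on the problem and on $\pi$, but not on $n$, on the point $v$, or on the radii and truncation levels introduced below. We extend the loss to $\theta\in\R^m$ by $\min_{\theta'\in\Theta}\{l(x,\theta')+\psi(x)|\theta-\theta'|\}$, which keeps its Lipschitz constant. Other deterministic Lipschitz functions on $\Theta$ are extended to Lipschitz functions on $\R^m$ in any way.

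\section{Perturbed Stochastic Programs: A Second Order Expansion}\label{sec-exp}

\subsection{Curvature of the Optimal Value}

The function $\vartheta$ is concave and Lipschitz, and its superdifferential at $v$ is the convex hull of $\Theta^*(v)$. Let $J$ be the Lebesgue null set of those $v$ for which $\Theta^*(v)$ is not a singleton. For $v\notin J$ the optimal solution is $\theta_*(v)=\nabla\vartheta(v)$, and $\theta_*$ is continuous on the complement of $J$. It has locally bounded variation (cf.\ \cite[Section 6.3]{EG}), and the distributional Hessian of $\vartheta$ can be written as
\[
-D^2\vartheta=A\,\mu .
\]
Here $\mu:=-\Delta\vartheta$ is a nonnegative Radon measure, and $A(v)$ is a positive semidefinite matrix of trace one. Let $T_v$ be the range of $A(v)$. We need two known facts.

First, the set where the superdifferential has dimension at least two is $\mathcal H^{m-1}$-null \cite{AAC}, and hence $\mu$-null \cite[Lemma 3.76]{AFP}. So for $\mu$-a.e.\ $v\in J$ the convex hull of $\Theta^*(v)$ is a segment $[\theta_v^-,\theta_v^+]$, with length $\lambda_v>0$ and direction $\nu_v:=(\theta_v^+-\theta_v^-)/\lambda_v$. We consider only such points of $J$. For a continuous function $G$ put
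\[
I_v:=\{t:\theta_v^-+t\nu_v\in\Theta^*(v)\},\qquad G_v(t):=G(\theta_v^-+t\nu_v).
\]
Let $\breve G_v$ be the greatest convex function on $[0,\lambda_v]$ that does not exceed $G_v$ on $I_v$. It is continuous and agrees with $G_v$ at both endpoints.

Second, we use the chain rule of Ambrosio and Dal Maso \cite{ADM} (also \cite[Theorem 3.101]{AFP}). Applied to $\theta_*$, it says the following. If $h:\R^m\to\R$ is Lipschitz, then for $\mu$-a.e.\ $v\notin J$ the restriction of $h$ to $\theta_*(v)+T_v$ is differentiable at $\theta_*(v)$. Denoting its gradient by $\nabla^vh\in T_v$, we have
\begin{equation}\label{chain}
-\frac{dD(h\circ\theta_*)}{d\mu}(v)=
\begin{cases}
A(v)\nabla^vh,& v\notin J,\\
\lambda_v^{-1}[h(\theta_v^+)-h(\theta_v^-)]\,\nu_v,& v\in J.
\end{cases}
\end{equation}
In particular $\nabla^vh$ depends, $\mu$-a.e., only on the values of $h$ on $\Theta$. By Fubini's theorem, for $\mu$-a.e.\ $v\notin J$ the vector $\nabla^vl(X,\cdot)$ exists almost surely. Let $\Sigma_v$ be its covariance matrix.

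For $G=a\cg+\varrho$, with $a\ge0$ and $\varrho$ deterministic and Lipschitz, define
\begin{equation}\label{defQ}
\begin{split}
q(v)&:=\begin{cases}
a^2\tr\big(A(v)\Sigma_v\big)+(\nabla^v\varrho)^TA(v)\nabla^v\varrho,& v\notin J,\\[4pt]
\lambda_v^{-1}\,\E\int_0^{\lambda_v}\breve G_v'(t)^2\,dt,& v\in J,
\end{cases}\\
\Q(G)&:=\frac12\int q(v)\,\pi(v)\,\mu(dv).
\end{split}
\end{equation}
Note that $\Q(tG)=t^2\Q(G)$ for $t\ge0$. The convex minorant arises from the function
\[
\Psi_v(G,z):=\max_{t\in I_v}\{G_v(t_z)-G_v(t)+z(t_z-t)\},\qquad z\ne0,
\]
where $t_z:=0$ for $z>0$ and $t_z:=\lambda_v$ for $z<0$.

\begin{proposition}\label{pr-seg}
For $v\in J$ and continuous $G$,
\begin{equation}\label{seg}
\int_\R\Psi_v(G,z)\,dz=\frac12\int_0^{\lambda_v}\breve G_v'(t)^2\,dt .
\end{equation}
Moreover, the function $q$ in \eqref{defQ} is bounded.
\end{proposition}

\begin{proof}
The maximum defining $\Psi_v$ is unchanged if we replace $G_v$ by $\breve G_v$ and $I_v$ by $[0,\lambda_v]$. It therefore equals $\int(-\breve G_v'-z)_+\,dt$ for $z>0$ and $\int(\breve G_v'+z)_+\,dt$ for $z<0$. Integration in $z$ gives \eqref{seg}.

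If $H$ is absolutely continuous on a compact interval, the derivative of its greatest convex minorant $\breve H$ equals $H'$ a.e.\ on the contact set, and equals the average of $H'$ on each complementary interval. Hence
\begin{equation}\label{jensen}
\int(\breve H')^2\le\int(H')^2 .
\end{equation}
Replace $I_v$ by a finite subset containing the endpoints, and apply \eqref{jensen} to the piecewise linear interpolant of $G_v$. Since $\E(G_v(t)-G_v(t'))^2\le C(t-t')^2$, the expectation of \eqref{seg} is then at most $C\lambda_v$. Let the finite subset increase to a dense subset of $I_v$. Monotone convergence on the left side of \eqref{seg} gives $q\le C$ on $J$. Off $J$ the bound is immediate.
\end{proof}

\subsection{Basic Estimates}

For $v\notin J$ and a continuous function $G$ on $\Theta$, define the gap
\[
\Gamma_v(G):=\max_{\theta\in\Theta}\{G(\theta_*(v))-G(\theta)-r_v(\theta)\}\ge0 .
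\]
It is convex in $G$, and it is the remainder in the first order expansion of the optimal value:
\begin{equation}\label{first}
\min_{\theta\in\Theta}\{f(\theta)+v^T\theta+G(\theta)\}=\vartheta(v)+G(\theta_*(v))-\Gamma_v(G).
\end{equation}
We identify $z\in\R^m$ with the function $\theta\mapsto z^T\theta$, so that $\Gamma_v(z)=\vartheta(v)+z^T\theta_*(v)-\vartheta(v+z)$. For $s>0$ put
\[
\omega_v(s):=\max_{|z|\le s}\Gamma_v(z)=\max_{\theta\in\Theta}\{s|\theta-\theta_*(v)|-r_v(\theta)\}
\]
and $N_v(s):=\{\theta\in\Theta:r_v(\theta)\le\omega_v(s)\}$. Then
\begin{equation}\label{radius}
|\theta-\theta_*(v)|\le2\omega_v(s)/s\quad\text{for }\theta\in N_v(s).
\end{equation}
Let $\Gamma_v^s(G)$ be defined as $\Gamma_v(G)$, with the maximum restricted to $N_v(s)$. Finally, for every $v\in\R^m$ put $M_v(s):=s^{-m}\mu(B(v,s))$.

\begin{proposition}\label{pr-det}
Let $v\notin J$.
{\rm (a)} The function $w\mapsto\vartheta(w)-w^T\theta_*(v)$ is Lipschitz on $B(v,s)$ with constant $CsM_v(2s)$. Hence $\omega_v(s)\le Cs^2M_v(2s)$.
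{\rm (b)} We have $sM_v(s)\to0$ as $s\downarrow0$. For all $s>0$,
\begin{equation}\label{intomega}
\int_VM_w(s)\,dw\le C,\qquad\int_V\omega_w(s)\,dw\le Cs^2 .
\end{equation}
\end{proposition}

\begin{proof}
Apply the Poincar\'e inequality on $B(v,2s)$, first to $\theta_*$ and then to $\vartheta$ minus a linear function. This gives an affine function $L$ such that the mean of $|\vartheta-L|$ over that ball is at most $Cs^2M_v(2s)$. The Lipschitz constant on $B(v,s)$ of a concave function is at most $C/s$ times the mean of its absolute value over $B(v,2s)$ \cite[Section 6.3]{EG}. The resulting bound also applies to $|\theta_*(v)-\nabla L|$, and (a) follows.

Testing $\mu=-\operatorname{div}(\theta_*-\theta_*(v))$ against a cutoff function gives
\[
sM_v(s)\le C\sup_{w\in B(v,2s)\setminus J}|\theta_*(w)-\theta_*(v)| .
\]
The right side is bounded, and it tends to zero with $s$. This proves the first claim of (b), and the first bound in \eqref{intomega} for $s\ge1$. For $s<1$ that bound follows from Fubini's theorem. The second bound then follows from (a).
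\end{proof}

The empirical process need not have a bounded Lipschitz constant, so we use a weaker notion. A random variable $Y\ge0$ is called a \emph{slope bound} for a random continuous function $G$ if
\[
\Prob\Big(\sup_{|\theta-\theta_0|\le b}|G(\theta)-G(\theta_0)|>yb\Big)\le\Prob(Y>y)
\]
for all $b,y>0$ and all $\theta_0$, where $\theta$ and $\theta_0$ range over the domain of $G$.

\begin{proposition}\label{pr-gap}
If $Y$ is a slope bound for $G$, then for $v\notin J$ and $s>0$,
\[
\E\Gamma_v(G)\le\E\,\omega_v(4Y),\qquad
0\le\E[\Gamma_v(G)-\Gamma_v^s(G)]\le\E[\omega_v(4Y);\,4Y>s].
\]
\end{proposition}

\begin{proof}
Let $\hat\theta$ attain the maximum defining $\Gamma_v(G)$, and put
\[
U:=G(\theta_*(v))-G(\hat\theta)=\Gamma_v(G)+r_v(\hat\theta).
\]
For $t>0$ let $D(t):=\max\{|\theta-\theta_*(v)|:r_v(\theta)\le t\}$. If $U\le t<2U$, then $\hat\theta$ lies within distance $D(t)$ of $\theta_*(v)$, and the increment of $G$ between these two points exceeds $t/2$. Therefore
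\[
\Prob(U\le t<2U)\le\Prob(2YD(t)>t)\le\Prob(\omega_v(4Y)>t),
\]
where we used $\omega_v(4Y)\ge4YD(t)-t$. Integration over $t>0$ gives $\E U\le\E\,\omega_v(4Y)$, and hence the first bound. If $\Gamma_v(G)\ne\Gamma_v^s(G)$, then $\hat\theta\notin N_v(s)$, so $U>\omega_v(s)$. Integration over $t>\omega_v(s)$ gives $\E[U;U>\omega_v(s)]\le\E(\omega_v(4Y)-\omega_v(s))_+$, and hence the second bound.
\end{proof}

For the minimax theorem we need slightly more general sampling. In the rest of this section the sample of size $n$ may be drawn from a law $P^{(n)}$ whose density with respect to $P_*$ is at most $2$ and tends to $1$ uniformly. The objects $f,\vartheta,\mu,\cg$ still refer to $P_*$. Put
\[
\mathbb G_n:=n^{1/2}(\E_{P_n}-\E_{P^{(n)}}),\qquad g_n(\theta):=\mathbb G_n\,l(\cdot,\theta).
\]
By the bracketing Central Limit Theorem, $g_n$ converges weakly to $\cg$ in $C(\Theta)$ \cite[Section 2.8.3]{VW}.

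\begin{proposition}\label{pr-emp}
{\rm (a)} The functions $g_n$ have slope bounds on $\R^m$ whose squares are uniformly integrable.

{\rm (b)} Let $N$ be a subset of a ball of radius $b$. Suppose that $k(x,\cdot)$ is $2\psi(x)$-Lipschitz on $N$ and vanishes at a fixed point of $N$, and that $\E_{P_*}\sup_{\theta\in N}k(X,\theta)^2\le\eta^2$. Then
\[
\E\sup_{\theta\in N}|\mathbb G_nk(\cdot,\theta)|\le C(b\eta)^{1/2}.
\]
\end{proposition}

\begin{proof}
(a) Let $W:=b^{-1}\sup_{|\theta-\theta_0|\le b}|g_n(\theta)-g_n(\theta_0)|$, and let $W^\circ$ be the same supremum for the Rademacher symmetrized process. By \cite[Lemma 2.3.7]{VW}, $\Prob(W>y)\le4\Prob(4W^\circ>y)$ when $y^2\ge16\,\E_{P_*}\psi^2$. Put $\psi_n^2:=\E_{P_n}\psi^2$. Given the sample, the symmetrized process is sub-Gaussian for the metric $\psi_n|\theta-\theta'|$. Chaining over a ball of $\R^m$ \cite[Section 2.2]{VW} thus gives, for these $y$,
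\[
\Prob(W>y)\le8\,\E\exp\big(-y^2/(C\psi_n^2)\big).
\]
The right side does not depend on $\theta_0$ or $b$. It defines a slope bound $Y_n$ with $\E[Y_n^2;Y_n>y]\le C\,\E[\psi_n^2\exp(-y^2/(C\psi_n^2))]$ for the same $y$. The variables $\psi_n^2$ are averages of uniformly integrable variables, so they are uniformly integrable. The claim follows.

(b) We may assume $\eta\le Cb$. The $L^2(P^{(n)})$ bracketing number of the class at level $t$ is at most $(1+Cb/t)^m$. By \cite[Theorem 2.14.2]{VW} the expectation is at most
\[
C\int_0^{2\eta}\big(1+m\log(1+Cb/t)\big)^{1/2}dt\le C\int_0^{2\eta}(b/t)^{1/2}dt\le C(b\eta)^{1/2}.
\]
\end{proof}

\subsection{Asymptotics of the Integrated Gap}

\begin{theorem}\label{th-exp}
Let $\eps_n\to0$ be positive and let $G_n=ag_n+\varrho+E_n$. Here $a\ge0$, $\varrho$ is deterministic and Lipschitz, and the random continuous functions $E_n$ have slope bounds on $\Theta$ that tend to zero in $L^2$. Then
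\begin{equation}\label{exp1}
\eps_n^{-2}\int\E\,\Gamma_v(\eps_nG_n)\,\pi(v)\,dv\to\Q(a\cg+\varrho).
\end{equation}
If $\hat\theta_n(v)$ minimizes $f(\theta)+v^T\theta+\eps_nG_n(\theta)$ over $\Theta$, then also
\begin{equation}\label{exp2}
\eps_n^{-2}\int\E\,r_v(\hat\theta_n(v))\,\pi(v)\,dv\to\Q(a\cg+\varrho).
\end{equation}
\end{theorem}

The integrands need not converge pointwise to anything that determines the limit. We therefore average them over balls much larger than $\eps_n$ and compare with the corresponding average of $q\mu$. Near a point outside $J$ the perturbation acts as a random shift of $v$. Near a point of $J$ the problem becomes one-dimensional.

\medskip
\begin{proof}
Write $\eps=\eps_n$. In Steps 1--4 we prove \eqref{exp1} for $E_n=0$.

\emph{Step 1: the local claim.} By Proposition \ref{pr-emp}, $G_n$ has a slope bound $Y_n$ on $\R^m$, with $Y_n^2$ uniformly integrable. For an integer $K\ge2$ put
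\[
s:=K\eps,\qquad\tau:=K^5\eps,\qquad\eta_K:=K^{-1}+\sup_n\E[Y_n^2;4Y_n>K].
\]
Then $\eta_K\to0$ as $K\to\infty$. For $w\notin J$ define
\begin{align*}
q_n(w)&:=2\eps^{-2}\,\E\Gamma_w(\eps G_n),\\
e_n(w)&:=\eps^{-2}\big\{\E[\omega_w(4\eps Y_n);4Y_n>K]+K^{-3}\omega_w(s)\big\}.
\end{align*}
By Proposition \ref{pr-gap} and \eqref{intomega},
\begin{equation}\label{mass}
\int_Vq_n\le C,\qquad\int_Ve_n\le C\eta_K .
\end{equation}
Let $\chi$ be a smooth radial probability density with support in $B(0,1)$. Put $\chi_\tau:=\tau^{-m}\chi(\cdot/\tau)$ and $h_n:=q_n*\chi_\tau-(q\mu)*\chi_\tau$.

We claim that there is a constant $C_0$ with the following property. For every $\eta>0$ and $\mu$-a.e.\ $v$, if $K\ge K(v,\eta)$ and $n\ge n(v,\eta,K)$, then
\begin{equation}\label{local}
|h_n(u)|\le\eta\,M_v(8\tau)+C_0\,(e_n*\chi_\tau)(u)\quad\text{for all }u\in B(v,2\tau).
\end{equation}
By the Besicovitch differentiation theorem we may assume that $v$ belongs to the support of $\mu$ and is a Lebesgue point of $A$ and $q$ with respect to $\mu$. In Steps 2 and 3 the point $v$ and the integer $K$ are fixed, and $o(\cdot)$ refers to $n\to\infty$.

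\emph{Step 2: proof of the claim for $v\notin J$.} We may assume that $\nabla^v\varrho$ exists and that $\nabla^vl(X,\cdot)$ exists almost surely. Put $d_n:=\tau M_v(8\tau)>0$. By Proposition \ref{pr-det}, $d_n\to0$, and the concave functions
\[
\varphi_n(y):=\frac{\vartheta(v+\tau y)-\vartheta(v)-\tau y^T\theta_*(v)}{\tau d_n}
\]
are uniformly Lipschitz on $B(0,4)$.

Let $\Pi$ be the orthogonal projection onto $T_v^\perp$. Since $\Pi A(v)=0$ and $v$ is a Lebesgue point of $A$, the total variation of $\Pi D^2\varphi_n$ on $B(0,4)$ tends to zero. So for every uniform limit point $\varphi$ of $\varphi_n$, the vector $\Pi\nabla\varphi$ is constant. The constant is zero because $\varphi\le0=\varphi(0)$. By the Arzel\`a--Ascoli theorem, $\varphi_n(y+e)-\varphi_n(y)\to0$ uniformly over $y\in B(0,3)$ and unit vectors $e\in T_v^\perp$.

Let $w=v+\tau y\notin J$ with $|y|<3$, and abbreviate $\omega:=\omega_w(s)$. All estimates below are uniform in $w$. For $\theta\in N_w(s)$ we have $\vartheta(w+\tau e)\le\vartheta(w)+\omega+\tau e^T\theta$, that is,
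\[
e^T(\theta-\theta_*(v))\ge d_n[\varphi_n(y+e)-\varphi_n(y)]-\omega/\tau .
\]
The Lipschitz bound on $\varphi_n$ also gives $\omega\le Csd_n$ and $|\theta_*(w)-\theta_*(v)|\le Cd_n$. Together with \eqref{radius}, this shows that
\begin{equation}\label{flat}
|\theta-\theta_*(v)|\le Cd_n,\qquad|\Pi(\theta-\theta_*(v))|\le\omega/\tau+o(d_n)\qquad\text{for }\theta\in N_w(s).
\end{equation}

We now linearize the perturbation on $N_w(s)$. The function
\[
k(x,\theta):=l(x,\theta)-l(x,\theta_*(v))-(\nabla^vl(x,\cdot))^T(\theta-\theta_*(v))
\]
is $2\psi(x)$-Lipschitz in $\theta$. By dominated convergence, the supremum of $|k(X,\theta_*(v)+t)|$ over $t\in T_v$ with $|t|\le Cd_n$ has $L^2$ norm $o(d_n)$. By \eqref{flat}, the supremum of $|k(X,\cdot)|$ over $N_w(s)$ therefore has $L^2$ norm at most $C\omega/\tau+o(d_n)$. The same bound holds for the analogous remainder of $\varrho$. Put
\[
\zeta_n:=a\,\mathbb G_n\nabla^vl+\nabla^v\varrho\in\R^m .
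\]
Apply Proposition \ref{pr-emp}(b) to $k(x,\theta)-k(x,\theta_*(w))$, with $b=2\omega/s\le Cd_n$. Since $(s\tau)^{1/2}=K^3\eps$, we obtain
\begin{equation}\label{lin}
\E\sup_{\theta\in N_w(s)}\big|G_n(\theta)-G_n(\theta_*(w))-\zeta_n^T(\theta-\theta_*(w))\big|\le\frac{C\omega}{K^3\eps}+o(d_n).
\end{equation}

The vector $\zeta_n$ is the gradient of $G_n$ along $\theta_*(v)+T_v$ at $\theta_*(v)$. By Fatou's lemma $\Prob(|\zeta_n|>t)\le\Prob(Y_n>t)$, so $Y_n$ is also a slope bound for the linear function $\zeta_n$. By Proposition \ref{pr-gap}, replacing $\Gamma_w$ by $\Gamma_w^s$ changes the expected gap of $\eps G_n$, or of $\eps\zeta_n$, by at most $\eps^2e_n(w)$. The two restricted gaps are compared by \eqref{lin}. Also, $\Gamma_w(\eps\zeta_n)\le\omega_w(\eps|\zeta_n|)$ gives $\E[\Gamma_w(\eps\zeta_n);|\zeta_n|>K]\le\eps^2e_n(w)$. Since $d_n/\eps=K^5M_v(8\tau)$, it follows that
\begin{equation}\label{qlin}
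\big|q_n(w)-2\eps^{-2}\E[\Gamma_w(\eps\zeta_n);|\zeta_n|\le K]\big|\le Ce_n(w)+o(M_v(8\tau)).
\end{equation}

It remains to average the linear term over $w$. The smooth function $\vartheta*\chi_\tau$ has Hessian $-(A\mu)*\chi_\tau$, and its third derivatives are at most $C\tau^{-1}M_v(8\tau)$ on $B(v,3\tau)$. For $|z|\le K$ and $u\in B(v,2\tau)$, Taylor's formula gives
\[
\Big|2\eps^{-2}\int\Gamma_w(\eps z)\chi_\tau(u-w)\,dw-z^T\big((A\mu)*\chi_\tau\big)(u)\,z\Big|\le CK^{-2}M_v(8\tau).
\]
Because $v$ is a Lebesgue point, replacing $A$ by $A(v)$ in $(A\mu)*\chi_\tau$, or $q$ by $q(v)$ in $(q\mu)*\chi_\tau$, causes an error $o(M_v(8\tau))$. Finally, $\E[\zeta_n^TA(v)\zeta_n]\to q(v)$, and the restriction to $|\zeta_n|\le K$ changes this expectation by at most $\eta_K$. Convolving \eqref{qlin} with $\chi_\tau$ now yields
\[
|h_n(u)|\le(C\eta_K+o(1))M_v(8\tau)+C(e_n*\chi_\tau)(u),
\]
which proves \eqref{local}.

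\emph{Step 3: proof of the claim for $v\in J$.} For a.e.\ $y$ we have $y^T\nu_v\ne0$ and $v+\eps_ny\notin J$ for all $n$. For such $y$,
\begin{multline*}
\eps^{-1}\Gamma_{v+\eps y}(\eps G_n)=G_n(\theta_*(v+\eps y))+\eps^{-1}[\vartheta(v+\eps y)-\vartheta(v)]\\
-\min_{\theta\in\Theta}\{G_n(\theta)+y^T\theta+r_v(\theta)/\eps\}.
\end{multline*}
The point $\theta_*(v+\eps y)$ tends to the endpoint of $\Theta^*(v)$ that minimizes $y^T\theta$, and the second term tends to that minimal value. Along any uniformly convergent sequence of functions, with limit $G$, the last minimum tends to the minimum of $G(\theta)+y^T\theta$ over $\Theta^*(v)$. The whole expression then tends to $\Psi_v(G,y^T\nu_v)$. It lies between $0$ and the oscillation of $G_n$ on $\Theta$, which is bounded in $L^2$. By the extended continuous mapping theorem,
\[
\eps q_n(v+\eps y)\to\bar\Psi(y^T\nu_v),\qquad\bar\Psi(z):=2\,\E\Psi_v(a\cg+\varrho,z),
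\]
boundedly and for a.e.\ $y$. By \eqref{seg}, $\int\bar\Psi=\lambda_vq(v)<\infty$.

The functions $\eps^{-1}[\vartheta(v+\eps y)-\vartheta(v)]$ converge locally uniformly to $\min\{y^T\theta_v^-,y^T\theta_v^+\}$. Taking Laplacians, we see that the measures $\eps^{1-m}\mu(v+\eps\,\cdot)$ converge vaguely to $\lambda_v$ times the surface measure of the hyperplane $\nu_v^\perp$. Put $L:=K^5$, and let $\bar\chi$ be the one-dimensional marginal of $\chi$. Uniformly over $u=v+\eps y$ with $|y|<2L$, we get
\begin{align*}
\eps\,(q_n*\chi_\tau)(u)&\to L^{-1}\int\bar\Psi(z)\,\bar\chi\big((y^T\nu_v-z)/L\big)\,dz,\\
\eps\,((q\mu)*\chi_\tau)(u)&\to L^{-1}\lambda_vq(v)\,\bar\chi(y^T\nu_v/L).
\end{align*}
Also $\eps M_v(8\tau)\to c_m\lambda_v/L$, where $c_m>0$ depends only on $m$. Consequently
\[
\limsup_{n\to\infty}\sup_{u\in B(v,2\tau)}\frac{|h_n(u)|}{M_v(8\tau)}\le\frac C{\lambda_v}\int\bar\Psi(z)\min\{1,|z|/L\}\,dz .
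\]
The right side tends to zero as $K\to\infty$, which proves \eqref{local}.

\emph{Step 4: from local to global.} Fix $\eta>0$, and let $\mathcal B_n$ be the set of $v\in V$ at which \eqref{local} fails. By the claim and dominated convergence we can fix $K$ so that $\eta_K\le\eta$ and $\mu(\mathcal B_n)\le\eta$ for all large $n$. Let $2\tau<1$, and let $u$ belong to the support of $\pi$.

If $B(u,2\tau)$ is not contained in $\mathcal B_n$, then \eqref{local} holds at some point of this ball, and
\[
|h_n(u)|\le C\eta M_u(10\tau)+C_0(e_n*\chi_\tau)(u).
\]
By \eqref{intomega} and \eqref{mass}, such points $u$ contribute at most $C\eta$ to $\int\pi|h_n|$.

Suppose instead that $B(u,2\tau)\subset\mathcal B_n$. Define $M'$ as $M$, with $\mu$ replaced by its restriction to $\mathcal B_n$. Then $((q\mu)*\chi_\tau)(u)\le CM_u'(\tau)$. If $4Y_n\le K$, then $8\eps Y_n\le\tau$. So Propositions \ref{pr-det} and \ref{pr-gap} give
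\[
q_n(w)\le2e_n(w)+C\,\E[Y_n^2M_w'(8\eps Y_n);Y_n>0]\quad\text{for }w\in B(u,\tau)\setminus J.
\]
For every $t>0$ we have $\int_{\R^m}M_w'(t)\,dw\le C\mu(\mathcal B_n)\le C\eta$. Hence these points $u$ also contribute at most $C\eta$.

Thus $\int\pi|h_n|\le C\eta$ for large $n$. On the other hand,
\[
\int\pi h_n=\int(\pi*\chi_\tau)\,q_n\,dv-\int(\pi*\chi_\tau)\,q\,d\mu,
\]
and $\pi*\chi_\tau\to\pi$ uniformly, with supports in $V$. In view of \eqref{mass}, and since $\eta$ is arbitrary, $\int\pi q_n\,dv\to\int\pi q\,d\mu$. This is \eqref{exp1}.

\emph{Step 5: the remainder and the regret.} Put $G_n^0:=ag_n+\varrho$ and $\Q:=\Q(a\cg+\varrho)$. For $0<t<1$, convexity gives
\begin{align*}
\Gamma_v(\eps G_n)&\le(1-t)\Gamma_v\big(\eps G_n^0/(1-t)\big)+t\,\Gamma_v(\eps E_n/t),\\
\Gamma_v\big((1-t)\eps G_n^0\big)&\le(1-t)\Gamma_v(\eps G_n)+t\,\Gamma_v\big(-(1-t)\eps E_n/t\big).
\end{align*}
By Proposition \ref{pr-gap} and \eqref{intomega}, the last term in each line has integrated expectation $o(\eps^2)$. So all limit points of the left side of \eqref{exp1} lie in $[(1-t)\Q,\Q/(1-t)]$. Letting $t\downarrow0$ proves \eqref{exp1} in general.

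The point $\hat\theta_n(v)$ attains the maximum defining $\Gamma_v(\eps G_n)$. Using it as a competitor for $t\eps G_n$ gives
\begin{equation}\label{gapreg}
(t-1)\,r_v(\hat\theta_n(v))\le\Gamma_v(t\eps G_n)-t\,\Gamma_v(\eps G_n),\qquad t>0.
\end{equation}
By \eqref{exp1}, the integrated expectation of the right side is $\eps^2(t(t-1)\Q+o(1))$. Letting $t\downarrow1$ and $t\uparrow1$ proves \eqref{exp2}.
\end{proof}

For $a=0$, \eqref{exp1} gives the one-sided second variation of the integral of a Legendre transform, which in optimal transport is called the Kantorovich functional. The formula is classical for smooth strictly convex $f$ (e.g., \cite[Section 5.2]{AR}), and it is known for finite $\Theta$ in nondegenerate position \cite{KMT}. The localization at $\mu$-almost every point follows the blow-up method of Fonseca and M\"uller \cite{FM}. The pointwise limit in Step 3 is the directional differentiability of optimal values used in \cite{Sh91,BS}.

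\section{Average Regret: General Principles}\label{sec-gen}

\subsection{ERM Asymptotics of the Average Regret}

Let $\vartheta_n(v)$ be the optimal value of the ERM problem.

\begin{theorem}\label{th-erm}
Under Assumption {\rm\ref{ass-lip}},
\[
\lim_{n\to\infty}n\,\Reg(\theta_n)=\Q(\cg)=\lim_{n\to\infty}n\int\E[\vartheta(v)-\vartheta_n(v)]\,\pi(v)\,dv .
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{th-exp} with $\eps_n=n^{-1/2}$ and $G_n=g_n$. By \eqref{first}, $\E[\vartheta(v)-\vartheta_n(v)]=\E\Gamma_v(\eps_ng_n)$ for $v\notin J$.
\end{proof}

Thus, on average, the true cost of the ERM decision exceeds its in-sample cost by $2\Q(\cg)/n+o(1/n)$. For smooth problems this is the relation behind Takeuchi's information criterion.

\begin{example}\rm
(i) If $f$ is smooth and strongly convex and the solutions are interior, then $\Q(\cg)$ is the average over $v$ of the familiar constant
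\[
\tfrac12\tr\big[\nabla^2f(\theta_*(v))^{-1}\operatorname{Cov}\nabla l(X,\theta_*(v))\big].
\]

(ii) If $\Theta\subset\{0,1\}^m$, then $\mu$ is concentrated on $J$, and
\[
\Q(\cg)=\frac12\sum_{\{\theta,\theta'\}}\frac{\operatorname{Var}[l(X,\theta)-l(X,\theta')]}{|\theta-\theta'|}\int_{\{v:\,\Theta^*(v)=\{\theta,\theta'\}\}}\pi\,d\mathcal H^{m-1},
\]
where the sum is over unordered pairs of distinct points.

(iii) Consider the newsvendor loss $l(x,\theta)=(x-\theta)_+$ on $\Theta=[0,1]$, with an arbitrary demand distribution function $F$ on $[0,1]$ and with $\pi$ supported in $(0,1)$. On $(0,1)$, $\mu$ is the image of Lebesgue measure under $1-F$, and $q(v)=v(1-v)$. Hence
\[
\Q(\cg)=\frac12\int_0^1\pi(1-F(t))\,F(t)(1-F(t))\,dt .
\]
If $F$ is continuous, strictly increasing and singular, the whole constant comes from the Cantor part of $\mu$. \hfill$\square$
\end{example}

\subsection{DRO Asymptotics of the Average Regret}

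Write the robust objective as
\[
\F_n(\theta,\delta_n)=f_n(\theta)+\delta_n^\gamma R_n(\theta),\qquad\delta_n>0.
\]
The analysis of optimal solutions in \cite{BS} assumes convergence of the gradients of $R_n$. We replace this by a condition on difference quotients, which makes sense for nonsmooth losses and arbitrary $\Theta$.

\begin{assumption}\label{ass-dro}
The functions $R_n$ are Lipschitz on $\Theta$ with a common nonrandom constant. There is a deterministic Lipschitz function $\varrho$ such that, for all deterministic sequences $\theta_n'\ne\theta_n''$ in $\Theta$,
\[
\frac{(R_n-\varrho)(\theta_n'')-(R_n-\varrho)(\theta_n')}{|\theta_n''-\theta_n'|}\to0\quad\text{in probability.}
\]
\end{assumption}

The assumption is verified in Section \ref{sec-act}. It holds trivially for an explicit Lipschitz penalty, $R_n=\varrho$, and the results below cover that case as well.

\begin{theorem}\label{th-dro}
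Suppose that Assumptions {\rm\ref{ass-lip}} and {\rm\ref{ass-dro}} hold and that $\delta_n\to0$.\\
{\rm (a)} If $n^{1/2}\delta_n^\gamma\to0$, then $n\,\Reg(\bar\theta_n)\to\Q(\cg)$.\\
{\rm (b)} If $n^{1/2}\delta_n^\gamma\to\beta\in(0,\infty)$, then $n\,\Reg(\bar\theta_n)\to\Q(\cg+\beta\varrho)$.\\
{\rm (c)} If $n^{1/2}\delta_n^\gamma\to\infty$, then $\delta_n^{-2\gamma}\,\Reg(\bar\theta_n)\to\Q(\varrho)$.
\end{theorem}

\begin{proof}
Let $L>0$ be a common Lipschitz constant of the functions $H_n:=R_n-\varrho$, and let $y>0$. The set $\{\theta\in\Theta:|\theta-\theta_0|\le b\}$ has a $yb/(2L)$-net with at most $(1+4L/y)^m$ points. Hence
\begin{multline*}
\sup_{\theta_0,b}\Prob\Big(\sup_{|\theta-\theta_0|\le b}|H_n(\theta)-H_n(\theta_0)|>yb\Big)\\
\le(1+4L/y)^m\sup_{\theta\ne\theta'}\Prob\Big(\frac{|H_n(\theta)-H_n(\theta')|}{|\theta-\theta'|}>\frac y2\Big)\to0 .
\end{multline*}
The left side is nonincreasing and right continuous in $y$, and vanishes for $y\ge L$. It is therefore the tail function of a slope bound for $H_n$ that tends to zero in $L^2$. The property of having such slope bounds is preserved under finite sums and bounded multiples.

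In cases (a) and (b) put $\beta_n:=n^{1/2}\delta_n^\gamma$, with limit $\beta\ge0$. Apply Theorem \ref{th-exp} with $\eps_n=n^{-1/2}$, $a=1$, deterministic part $\beta\varrho$, and $E_n=\beta_nH_n+(\beta_n-\beta)\varrho$. In case (c) take $\eps_n=\delta_n^\gamma$, $a=0$, deterministic part $\varrho$, and $E_n=H_n+g_n/\beta_n$.
\end{proof}

\subsection{Comparison of DRO with ERM}

Off $J$ there is no cross term between $\cg$ and $\varrho$ in \eqref{defQ}. Any gain from DRO must therefore come from $J$. For $v\in J$ put $\cm_v(t):=\E\,\breve\cg_v(t)$. This function is convex and vanishes at $0$ and $\lambda_v$. Define
\begin{equation}\label{Lambda}
\Lambda(\varrho):=\int_J\Big(\frac1{\lambda_v}\int_0^{\lambda_v}\cm_v'(t)\,\varrho_v'(t)\,dt\Big)\pi(v)\,\mu(dv).
\end{equation}
The integral is finite by Proposition \ref{pr-seg} and the Cauchy--Schwarz inequality.

\begin{assumption}[affine ties]\label{ass-aff}
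For $\mu$-a.e.\ $v\in J$ with $\pi(v)>0$, the function $l(X,\cdot)$ almost surely agrees on $\Theta^*(v)$ with an affine function.
\end{assumption}

\begin{theorem}\label{th-comp}
Suppose that Assumption {\rm\ref{ass-lip}} holds, and let $\varrho$ be Lipschitz.\\
{\rm (a)} For all $\beta\ge0$,
\[
\beta\Lambda(\varrho)\le\Q(\cg+\beta\varrho)-\Q(\cg)\le\beta\Lambda(\varrho)+C\beta^2 .
\]
Thus $\Q(\cg+\beta\varrho)<\Q(\cg)$ for some $\beta>0$ if and only if $\Lambda(\varrho)<0$.\\
{\rm (b)} If Assumption {\rm\ref{ass-aff}} holds, then
\begin{equation}\label{add}
\Q(a\cg+\varrho)=a^2\Q(\cg)+\Q(\varrho),\qquad a\ge0.
\end{equation}
If Assumption {\rm\ref{ass-dro}} also holds, then \eqref{main} is valid whatever the rate at which $\delta_n\to0$.\\
{\rm (c)} If Assumption {\rm\ref{ass-aff}} fails, then $\Lambda(\varrho)<0$ for $\varrho(\theta)=-|\theta|^2$.\\
{\rm (d)} We have $\Q(\varrho)>0$ unless $\varrho\circ\theta_*$ is a.e.\ constant on each component of $\{\pi>0\}$.
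\end{theorem}

\begin{proof}
Part (a). Off $J$, adding $\beta\varrho$ to $\cg$ increases $q$ by an amount between $0$ and $C\beta^2$. It suffices to show, for $v\in J$ and continuous $G$ with $\breve G_v'\in L^2$, that
\begin{equation}\label{two}
\beta\int\breve G_v'\varrho_v'\le\int\big[\Psi_v(G+\beta\varrho,z)-\Psi_v(G,z)\big]dz\le\beta\int\breve G_v'\varrho_v'+\frac{\beta^2}2\int(\varrho_v')^2 .
\end{equation}
Indeed, we can then take $G=\cg$, use \eqref{seg}, and integrate.

For all but countably many $z$, the function $\breve G_v(t)+zt$ has a unique minimizer $t(z)$. It lies in $I_v$, and it attains the maximum defining $\Psi_v(G,z)$. So the middle integrand in \eqref{two} is at least $\beta[\varrho_v(t_z)-\varrho_v(t(z))]$. The bracket equals $-\int\varrho_v'1\{\breve G_v'<-z\}$ for $z>0$ and $\int\varrho_v'1\{\breve G_v'>-z\}$ for $z<0$. Integration in $z$ gives the lower bound.

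For the upper bound, note that $G_v+\beta\varrho_v\ge\breve G_v+\beta\varrho_v$ on $I_v$, with equality at the endpoints. So $\Psi_v(G+\beta\varrho,z)$ can only increase if we replace the first function by the second and $I_v$ by $[0,\lambda_v]$. By \eqref{seg} and \eqref{jensen}, its integral in $z$ is at most $\frac12\int(\breve G_v'+\beta\varrho_v')^2$.

Part (b). The field $\cg$ has the covariance of $l(X,\cdot)$, so it too is almost surely affine on $\Theta^*(v)$. Its slope $Z$ along $\nu_v$ has mean zero. The convex minorant of $a\cg_v+\varrho_v$ has derivative $aZ+\breve\varrho_v'$, and the cross term in its square has mean zero. This gives \eqref{add}. Formula \eqref{main} follows from Theorem \ref{th-dro}, applied along subsequences on which $n^{1/2}\delta_n^\gamma$ converges in $[0,\infty]$.

Part (c). Here $\varrho_v''=-2$, and integration by parts gives $\int\cm_v'\varrho_v'=2\int\cm_v\le0$. Suppose that $l(X,\cdot)$ is not almost surely affine on $\Theta^*(v)$. Its mean $f$ is affine there. So there is $t\in I_v$ at which the difference $Z$ between $\cg_v$ and its chord is a nondegenerate centered normal variable. The minorant lies below both $\cg_v$ and the chord, and the chord has mean zero. Hence $\cm_v(t)\le\E\min\{Z,0\}<0$ and $\int\cm_v<0$. By hypothesis this happens on a set of positive $\pi\mu$-measure.

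Part (d). If $\Q(\varrho)=0$, the right side of \eqref{chain} with $h=\varrho$ vanishes $\mu$-a.e.\ on $\{\pi>0\}$. So $D(\varrho\circ\theta_*)=0$ on this open set.
\end{proof}

By parts (a)--(c), Assumption \ref{ass-aff} is necessary and sufficient for ERM to be unimprovable, to first order, by Lipschitz regularizers of size $n^{-1/2}$. A gain requires three or more collinear decisions that are simultaneously optimal, with the regularizer lying above its chord at some intermediate one. Degenerate constraints, kinks and two-way ties do not produce an average gain by themselves. The next result shows how widely the assumption holds.

\begin{proposition}\label{pr-aff}
Assumption {\rm\ref{ass-aff}} holds in each of the following cases.\\
{\rm (i)} For a.e.\ $x$, $l(x,\cdot)$ is the restriction to $\Theta$ of a convex function on the convex hull of $\Theta$.\\
{\rm (ii)} No three points of $\Theta$ are collinear, for instance $\Theta\subset\{0,1\}^m$.\\
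{\rm (iii)} The loss is $l_0(x,\theta)+c|\theta|^2$, where $l_0$ is any loss satisfying Assumption {\rm\ref{ass-lip}} and $c$ lies outside a Lebesgue null subset of $\R$.
\end{proposition}

\begin{proof}
In case (i) the chord of $l(X,\cdot)$ between $\theta_v^-$ and $\theta_v^+$ lies above $l(X,\cdot)$. At each point of $\Theta^*(v)$ the difference has mean zero, so it vanishes almost surely. Continuity in $\theta$ completes the argument. Case (ii) is immediate.

For (iii), let $\vartheta_c$ be the optimal value function for the parameter $c$. The function $\Phi(c):=\int\vartheta_c\,\pi\,dv$ is concave. By \eqref{first} and Theorem \ref{th-exp} with $a=0$,
\[
\Phi(c\pm\eps)=\Phi(c)\pm\eps\int|\theta_*|^2\pi\,dv-\eps^2\Q(\pm|\cdot|^2)+o(\eps^2),
\]
where $\theta_*$ and $\Q$ refer to the parameter $c$. A concave function has a second order Taylor expansion almost everywhere, so $\Q(|\cdot|^2)=\Q(-|\cdot|^2)$ for a.e.\ $c$. The two integrands agree off $J$. On $J$ the convex minorant of $-|\cdot|^2$ is its chord. By Jensen's inequality the integrand for $|\cdot|^2$ is at least as large, and it is strictly larger if $\Theta^*(v)$ has a third point. So for a.e.\ $c$, the set $\Theta^*(v)$ has exactly two points for $\pi\mu$-a.e.\ $v\in J$.
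\end{proof}

\subsection{Optimality of ERM among All Decision Rules}

We now drop all assumptions on the competing rule. It may use any ambiguity set, any data driven radius, or no optimization at all.

Let $\xi_1,\xi_2,\dots$ be bounded functions that form an orthonormal basis, possibly finite, of the mean zero subspace of $L^2(P_*)$. Put $\xi:=(\xi_1,\dots,\xi_k)$. For $h\in\R^k$ and large $n$ let
\[
dP_{n,h}:=(1+n^{-1/2}h^T\xi)\,dP_* .
\]
Write $\Reg_{n,h}$ for the average regret when $P_{n,h}$ both generates the sample and defines the true problem.

\begin{theorem}\label{th-lam}
Suppose that Assumptions {\rm\ref{ass-lip}} and {\rm\ref{ass-aff}} hold. Then every sequence of decision rules satisfies
\[
\sup_{k,\;c>0}\ \liminf_{n\to\infty}\ \sup_{h\in[-c,c]^k}n\,\Reg_{n,h}(\hat\theta_n)\ge\Q(\cg).
\]
ERM attains this bound: for every $k$, $n\,\Reg_{n,h}(\theta_n)\to\Q(\cg)$ uniformly over bounded sets of $h$.
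\end{theorem}

\begin{proof}
Let $\eps:=n^{-1/2}$, $b_j(\theta):=\E_{P_*}[\xi_j(X)l(X,\theta)]$ and $b:=(b_1,\dots,b_k)$. The true objective under $P_{n,h}$ is $f+\eps h^Tb$. The functions $b_j$ are Lipschitz, they are affine on the sets $\Theta^*(v)$ of Assumption \ref{ass-aff}, and $\nabla^vb_j=\E_{P_*}[\xi_j\nabla^vl]$. Hence $\Q(h^Tb)=h^TH_kh$ for a positive semidefinite matrix $H_k$. Apply Parseval's identity to $\nabla^vl(X,\cdot)$ off $J$ and to $l(X,\theta_v^+)-l(X,\theta_v^-)$ on $J$. It shows that $\tr H_k$ increases to $\Q(\cg)$. By Theorem \ref{th-exp},
\[
\Phi_n(h):=n\int\Gamma_v(\eps h^Tb)\,\pi(v)\,dv\to h^TH_kh .
\]
The convergence is locally uniform because the functions $\Phi_n$ are convex.

Give the coordinates of $h$ independent smooth priors on $[-c,c]$ that vanish at the endpoints and have Fisher information $C/c^2$. Let $\hat h$ be the posterior mean. The objective is affine in $h$, so the posterior expected cost of any decision is at least the optimal value of the problem with parameter $\hat h$. Apply \eqref{first} to the parameters $h$ and $\hat h$. Since $\E\hat h=\E h$, the linear terms cancel, and
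\[
n\,\E\,\Reg_{n,h}(\hat\theta_n)\ge\E[\Phi_n(h)-\Phi_n(\hat h)]=\E\big[(h-\hat h)^TH_k(h-\hat h)\big]+o(1).
\]
The van Trees inequality \cite{GL} states that $\E[(h-\hat h)(h-\hat h)^T]$ dominates the inverse of the sum of the prior information matrix and the mean information matrix of the sample. The information matrix of the sample is $\E_{P_*}[\xi\xi^T/(1+\eps h^T\xi)]$, which tends to the identity uniformly on $[-c,c]^k$. So the lower limit is at least $\tr H_k/(1+C/c^2)$. Letting $c$ and $k$ grow gives the lower bound.

For ERM, let $h_n\to h$ and $P^{(n)}=P_{n,h_n}$. Let $\Gamma'$ denote the gap for the problem with objective $f+\eps h_n^Tb$. Since $g_n$ is centered, \eqref{first} gives, for $t>0$ and a.e.\ $v$,
\[
\E\Gamma_v'(t\eps g_n)=\E\Gamma_v\big(\eps(tg_n+h_n^Tb)\big)-\Gamma_v(\eps h_n^Tb).
\]
Apply Theorem \ref{th-exp} with $E_n=(h_n-h)^Tb$, and then \eqref{add}. We obtain
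\[
n\int\E\Gamma_v'(t\eps g_n)\,\pi(v)\,dv\to\Q(t\cg+h^Tb)-\Q(h^Tb)=t^2\Q(\cg).
\]
Inequality \eqref{gapreg} for the perturbed problem now gives $n\,\Reg_{n,h_n}(\theta_n)\to\Q(\cg)$.
\end{proof}

\section{General Principle in Action: Two Families of Ambiguity Sets}\label{sec-act}

It remains to verify Assumption \ref{ass-dro}. We derive it from an expansion of worst case \emph{values}, so that neither differentiability in $\theta$ nor uniqueness of the worst case measure is needed. Write $l_\theta:=l(\cdot,\theta)$. We have $R_n(\theta)=S_n(l_\theta)$ for the sublinear functional
\[
S_n(Y):=\delta_n^{-\gamma}\Big(\sup_{P\in\mathfrak M_{\delta_n}(P_n)}\E_P[Y]-\E_{P_n}[Y]\Big).
\]

\begin{proposition}\label{pr-crit}
Let $\theta\mapsto l_\theta$ be a Lipschitz map from $\Theta$ into a seminormed space $\mathcal Y$ of functions on $\mathcal S$. Let $S(Y):=\|\mathsf LY\|_{L^{p'}(P_*)}$, where $1<p'<\infty$ and $\mathsf L$ is a bounded linear map from $\mathcal Y$ into the scalar or Euclidean valued space $L^{p'}(P_*)$. Suppose that\\
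{\rm (i)} $|S_n(Y)|\le C\|Y\|$ for all $Y\in\mathcal Y$ and all $n$;\\
{\rm (ii)} $S_n(Y_n)-S(Y_n)\to0$ in probability, for every bounded deterministic sequence $Y_n$ in $\mathcal Y$ with $\inf_nS(Y_n)>0$;\\
{\rm (iii)} $\varrho(\theta):=S(l_\theta)>0$ on $\Theta$.\\
Then Assumption {\rm\ref{ass-dro}} holds.
\end{proposition}

\begin{proof}
The Lipschitz bounds follow from sublinearity. In particular $\min_\Theta\varrho>0$. Put $t_n:=|\theta_n''-\theta_n'|$ and $Y_n:=(l_{\theta_n''}-l_{\theta_n'})/t_n$. The sequence $Y_n$ is bounded in $\mathcal Y$. We must compare the difference quotients over $[0,t_n]$ of the convex functions
\[
u_n(t):=S_n(l_{\theta_n'}+tY_n),\qquad\bar u_n(t):=S(l_{\theta_n'}+tY_n).
\]
Fix a small $\eta>0$. By (ii), $u_n-\bar u_n\to0$ in probability at the points $0$, $\pm\eta$ and $t_n$. This settles the indices with $t_n\ge\eta$. If $t_n<\eta$, then by convexity both quotients lie, up to $o_p(1)$, between $[\bar u_n(0)-\bar u_n(-\eta)]/\eta$ and $[\bar u_n(\eta)-\bar u_n(0)]/\eta$. The norm of $L^{p'}$ is uniformly smooth and $\bar u_n(0)\ge\min_\Theta\varrho$. So the distance between these two numbers tends to zero with $\eta$, uniformly in $n$.
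\end{proof}

\subsection{The Phi-Divergence Case}

Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$. Assume that it is twice continuously differentiable near $1$ with $\phi''(1)>0$, and put $\kappa:=2/\phi''(1)$. Consider
\[
\mathfrak M_\delta(P_n):=\{P\ll P_n:\E_{P_n}[\phi(dP/dP_n)]\le\delta\},
\]
and let $\sigma^2(\theta):=\operatorname{Var}_{P_*}[l(X,\theta)]$.

\begin{theorem}\label{th-phi}
Suppose that Assumption {\rm\ref{ass-lip}} holds with $l$ and $\psi$ bounded, and that $\sigma>0$ on $\Theta$. Then Assumption {\rm\ref{ass-dro}} holds for every positive sequence $\delta_n\to0$, with $\gamma=1/2$ and $\varrho=\kappa^{1/2}\sigma$. In particular, under Assumption {\rm\ref{ass-aff}},
\[
\Reg(\bar\theta_n)=\Reg(\theta_n)+\kappa\,\Q(\sigma)\,\delta_n+o(n^{-1}+\delta_n).
\]
In general, some radius $\delta_n=c/n$ gives a smaller limit of $n\Reg$ than ERM if and only if $\Lambda(\sigma)<0$.
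\end{theorem}

\begin{proof}
We use Proposition \ref{pr-crit} with the supremum norm (after discarding a $P_*$-null set), $p'=2$ and $\mathsf LY=\kappa^{1/2}(Y-\E_{P_*}Y)$. By convexity there is $c_0>0$ with $\phi(t)\ge c_0\min\{(t-1)^2,|t-1|\}$. So every feasible density $Z$ satisfies $\E_{P_n}|Z-1|\le(\delta_n/c_0)^{1/2}+\delta_n/c_0$, which gives (i).

By \cite[Proposition 4.1]{BS}, the worst case expectation of $Y$ over $\mathfrak M_\delta(P)$ is
\[
\E_PY+(\kappa\delta\operatorname{Var}_PY)^{1/2}+o(\delta^{1/2}),
\]
uniformly over $P$ and $Y$ with $|Y|$ bounded above and $\operatorname{Var}_PY$ bounded away from zero. For a bounded sequence $Y_n$, Chebyshev's inequality gives $\operatorname{Var}_{P_n}Y_n-\operatorname{Var}_{P_*}Y_n\to0$ in probability. This proves (ii). The conclusions now follow from Theorems \ref{th-erm}--\ref{th-comp}.
\end{proof}

Note that the criterion $\Lambda(\sigma)<0$ does not depend on $\phi$. The theorem covers two-stage programs with a bounded recourse function that is convex and uniformly Lipschitz in the first stage decision and has positive variance, with or without integer first stage variables.

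\subsection{The Wasserstein Distance Case}

Let $\mathcal S=\R^d$, $p\in(1,\infty)$ and $p':=p/(p-1)$. Let $\mathfrak M_\delta(P_n)$ consist of the laws of $X+W$, over all joint distributions with $X\sim P_n$ and $\E|W|^p\le\delta$. Fix $0<\alpha\le\min\{1,p-1\}$, and let $\mathcal Y$ be the space of differentiable functions on $\R^d$ with finite seminorm
\[
\|Y\|:=|\nabla Y(0)|+\sup_{x\ne x'}\frac{|\nabla Y(x)-\nabla Y(x')|}{|x-x'|^\alpha}.
\]

\begin{theorem}\label{th-w}
Suppose that Assumption {\rm\ref{ass-lip}} holds, that $P_*$ has compact support, that $\theta\mapsto l_\theta$ is a Lipschitz map into $\mathcal Y$, and that
\[
\varrho(\theta):=\big(\E_{P_*}|\nabla_xl(X,\theta)|^{p'}\big)^{1/p'}>0\quad\text{on }\Theta .
\]
Then Assumption {\rm\ref{ass-dro}} holds for every positive sequence $\delta_n\to0$, with $\gamma=1/p$. In particular, under Assumption {\rm\ref{ass-aff}},
\[
\Reg(\bar\theta_n)=\Reg(\theta_n)+\Q(\varrho)\,\delta_n^{2/p}+o(n^{-1}+\delta_n^{2/p}).
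\]
In general, some radius $\delta_n=c\,n^{-p/2}$ gives a smaller limit of $n\Reg$ than ERM if and only if $\Lambda(\varrho)<0$.
\end{theorem}

\begin{proof}
For $Y\in\mathcal Y$ we have $|Y(x+w)-Y(x)-\nabla Y(x)^Tw|\le\|Y\|\,|w|^{1+\alpha}$. Since $1+\alpha\le p$, every feasible $W$ satisfies $\E|W|^{1+\alpha}\le\delta_n^{(1+\alpha)/p}$. By H\"older duality, the supremum of $\E[\nabla Y(X)^TW]$ is $\delta_n^{1/p}\|\nabla Y\|_{L^{p'}(P_n)}$. Therefore
\[
\big|S_n(Y)-\|\nabla Y\|_{L^{p'}(P_n)}\big|\le\|Y\|\,\delta_n^{\alpha/p}.
\]
On the support of $P_*$ we have $|\nabla Y|\le C\|Y\|$. This gives condition (i) of Proposition \ref{pr-crit}, with $\mathsf LY=\nabla Y$, and Chebyshev's inequality gives (ii). The conclusions follow from Theorems \ref{th-erm}--\ref{th-comp}.
\end{proof}

For the linear loss $l(x,\theta)=x^T\theta$ we have $R_n(\theta)=|\theta|$ exactly. So \eqref{main} holds for every linear or integer program with a compact feasible set and square integrable random costs. Like the Wasserstein results of \cite{BS}, Theorem \ref{th-w} requires differentiability in $x$. We do not verify Assumption \ref{ass-dro} for Wasserstein DRO with kinks in $x$, although the lower bound of Theorem \ref{th-lam} applies to it.

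The last example shows that the exception allowed by Theorem \ref{th-comp} does occur for both families of ambiguity sets, and that the gain can be arbitrarily large.

\begin{example}\rm
Let $\Theta=\{-1,0,1\}$, let $X=\pm1$ with equal probabilities, let $l(x,\theta)=(2-\theta^2)x$, and suppose that $\pi(0)>0$. Then $f=0$, $\vartheta(v)=-|v|$, and $\mu$ has mass $2$ at the origin, where all three decisions are optimal. We have $\cg(\theta)=(2-\theta^2)Z$ with $Z\sim N(0,1)$. Both for Wasserstein DRO and for phi-divergence DRO with $\kappa=1$, the regularizer is $\varrho(\theta)=2-\theta^2$. Formula \eqref{defQ} gives
\[
\Q(\cg+\beta\varrho)=\pi(0)\,\E\big[\min\{Z+\beta,0\}^2\big].
\]
This equals $\pi(0)/2$ for ERM and decreases to zero as $\beta\to\infty$. Here the middle decision is never strictly better than both of the others, but noise leads ERM to choose it, and the regularizer discourages that choice. \hfill$\square$
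\end{example}

\begin{thebibliography}{99}

\bibitem{AAC} G. Alberti, L. Ambrosio and P. Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.}, 76:421--435, 1992.

\bibitem{ADM} L. Ambrosio and G. Dal Maso. A general chain rule for distributional derivatives. \emph{Proc. Amer. Math. Soc.}, 108:691--702, 1990.

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{AP} E. Anderson and A. Philpott. Improving sample average approximation using distributional robustness. \emph{INFORMS J. Optim.}, 4:90--124, 2022.

\bibitem{AR} S. Artstein-Avidan and Y. A. Rubinstein. Analysis of polarity. arXiv:1312.2516, 2013.

\bibitem{BS} J. Blanchet and A. Shapiro. Statistical limit theorems in distributionally robust optimization. arXiv preprint, March 2023.

\bibitem{Brunel} V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

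\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 52, 2024. arXiv:2301.06632.

\bibitem{DR} J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 49:21--48, 2021.

\bibitem{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{FM} I. Fonseca and S. M\"uller. Relaxation of quasiconvex functionals in $BV(\Omega,\R^p)$ for integrands $f(x,u,\nabla u)$. \emph{Arch. Rational Mech. Anal.}, 123:1--49, 1993.

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{GKL} J. Gotoh, M. J. Kim and A. E. B. Lim. Calibration of distributionally robust empirical optimization models. \emph{Oper. Res.}, 69:1630--1650, 2021.

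\bibitem{HKM} Y. Hu, N. Kallus and X. Mao. Fast rates for contextual linear optimization. \emph{Management Sci.}, 68:4236--4245, 2022.

\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71:291--307, 2005.

\bibitem{KMT} J. Kitagawa, Q. M\'erigot and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21:2603--2651, 2019.

\bibitem{Lam} H. Lam. On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. arXiv:2105.13419, 2021.

\bibitem{LW} H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: from no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.

\bibitem{Sh91} A. Shapiro. Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.}, 30:169--186, 1991.

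\bibitem{SDR} A. Shapiro, D. Dentcheva and A. Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, third edition, 2021.

\bibitem{SN} A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. In \emph{Algorithmic Learning Theory}, 2020.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{YY} H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

\end{thebibliography}

\end{document}
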